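# Lipschitz upper semicontinuity in linear semi-infinite optimization: the limits of the extreme point formula

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For canonically perturbed linear programs with finitely many constraints, Camacho, Cánovas and Parra [2023] showed that the Lipschitz upper semicontinuity modulus of the argmin mapping is the supremum of its calmness moduli at extreme optimal solutions. We determine how far this formula extends to continuous semi-infinite programs with a Slater point, bounded coefficient vectors and a right-hand side with compact sublevel sets. Within this class, it holds for all programs with a given optimal set if and only if that set has interior points or lies within bounded distance of its recession cone. For every other optimal set we construct programs with an arbitrary gap, finite or infinite. In the same class, the formula always holds when the index set is compact or the objective is not perturbed. For unit coefficient vectors it holds in dimension at most three and fails in Euclidean dimension four. Two examples in five variables show that the Slater condition cannot be dropped, even for a compact index set.

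**KEYWORDS** Lipschitz upper semicontinuity; calmness; argmin mapping; semi-infinite programming; hyperbolic convex sets

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C31; 90C34; 49J53; 49K40; 52A20

## 1. Introduction and motivation

This paper asks when local information determines the semi-local stability of the optimal set of the problem

$$\pi:\quad \text{minimize } c'x\quad \text{subject to } a_t'x\le b_t,\quad t\in T. \tag{1}$$

Here $x\in\mathbb R^n$, the index set $T$ is a nonempty metric space, and $t\mapsto a_t$ is a fixed continuous function. We identify $\pi$ with $(c,b)$ and perturb it around a nominal problem $\bar\pi=(\bar c,\bar b)$. The function $\bar b$ is continuous, and $b-\bar b$ is continuous and bounded. Given any norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, perturbations are measured by $\|\pi-\bar\pi\|:=\max\{\|c-\bar c\|_*,\|b-\bar b\|_\infty\}$. We write

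$$\mathcal F(b):=\{x: a_t'x\le b_t,\ t\in T\},\qquad \mathcal F^{op}(\pi):=\arg\min\{c'x: x\in\mathcal F(b)\},$$

and $\mathcal F^{op}_{\bar c}:=\mathcal F^{op}(\bar c,\cdot)$ when only the right-hand side (RHS) moves. The extreme optimal solutions are the elements of

$$\mathcal E^{op}(\bar\pi):=\operatorname{extr}\big(\mathcal F^{op}(\bar\pi)\cap\operatorname{span}\{a_t,\ t\in T\}\big).$$

For finite $T$ and solvable $\bar\pi$, Camacho, Cánovas and Parra [1, Corollary 4.1, Proposition 4.2 and Theorem 4.2] proved that

$$\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)\overset{(a)}{=}\operatorname{Lipusc}\mathcal F^{op}_{\bar c}(\bar b)\overset{(b)}{=}\sup_{x\in\mathcal F^{op}(\bar\pi)}\operatorname{clm}\mathcal F^{op}(\bar\pi,x)\overset{(c)}{=}\sup_{x\in\mathcal E^{op}(\bar\pi)}\operatorname{clm}\mathcal F^{op}(\bar\pi,x), \tag{2}$$

where Lipusc and clm are the Lipschitz upper semicontinuity and calmness moduli defined in Section 2.

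The finiteness of these moduli for finite $T$ goes back to Robinson [2], and the calmness moduli were computed in [3,4]. For the feasible set mapping, whose graph is convex, the analogue of (b) holds for semi-infinite systems too, and so does the analogue of (c) for locally polyhedral ones [5, Theorems 4 and 6]. Less is known about the argmin mapping when $T$ is infinite. For compact $T$ and under the Slater condition, perturbations of $c$ do not affect whether it is calm [6], and [3] bounds its calmness modulus. Among later contributions, [7] computes the global Hoffman constant of the argmin mapping and [8] treats fully perturbed inequality systems, both for finite $T$. Closest to our question, Camacho [9, Theorem 1] shows that Lipusc is the supremum of the calmness moduli for outer semicontinuous, locally compact multifunctions. That result requires a bounded optimal set and does not address extreme points.

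We call $\bar\pi$ *admissible* if it is solvable and satisfies the following conditions.

- **(A1)** The set $\{a_t,\ t\in T\}$ is bounded, and $\{t\in T:\bar b_t\le\alpha\}$ is compact for every $\alpha\in\mathbb R$.
- **(A2)** (Slater condition) Some $\hat x$ satisfies $a_t'\hat x<\bar b_t$ for all $t\in T$.

Condition (A1) is automatic for compact $T$. It also covers countable systems with bounded $a_t$ and $\bar b_t\to\infty$, which reduce to finite systems on every bounded set. A nonempty closed convex set $C$ is *hyperbolic* (see, e.g. [10]) if $C\subset Q+0^+C$ for some bounded set $Q$, where $0^+C$ is the recession cone. Compact convex sets and polyhedra are hyperbolic, whereas the region above a parabola is not.

Our results are as follows.

1. Equalities (b) and (c) hold for every admissible problem (Theorem 3.1).
2. Equality (a) holds for all admissible problems with a given optimal set $K$ if and only if $K$ is hyperbolic or has interior points. For any other $K$, its two sides can take any values $0<\operatorname{Lipusc}\mathcal F^{op}_{\bar c}(\bar b)<\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)\le\infty$ (Theorem 4.1).
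3. All of (2) holds for admissible problems with compact $T$, even if the optimal set is unbounded (Corollary 4.1).
4. For admissible problems with unit vectors $a_t$, equality (a) holds if $n\le3$ and can fail in Euclidean $\mathbb R^n$ for each $n\ge4$ (Theorem 4.2).
5. Without (A2), each of (b) and (c) can fail with $T$ compact and $n=5$ (Theorem 5.1).

**Remark 1.1:** The analogy between the feasible and optimal set mappings observed in [1, Remark 1.1] therefore has a definite limit. In our four-dimensional example all calmness moduli are at most $2$, and the Lipschitz upper semicontinuity modulus is $2$ if only $b$ moves and $0$ if only $c$ moves. Yet arbitrarily small joint perturbations create optimal solutions arbitrarily far from the nominal optimal set.

The proof of (2) in [1] rests on the convexity of the graph of $\mu\mapsto\mathcal F^{op}(\bar c,\bar b+\mu d)$ on a short interval $[0,\varepsilon]$. This tool is unavailable here, even with one variable.

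**Example 1.1:** Minimize $x\in\mathbb R$ subject to $-x\le b_t$, $t\in[0,1]$, with $\bar b_t=t^2/2$. This problem is admissible. For $d_t=-t$ and $\mu\in[0,1]$,

$$\mathcal F^{op}(1,\bar b+\mu d)=\Big\{\max_{t\in[0,1]}(\mu t-t^2/2)\Big\}=\{\mu^2/2\},$$

so the graph is not convex on any interval $[0,\varepsilon]$. The only active index is $t=\mu$, which for $\mu>0$ is inactive at the nominal solution.

The paper is organized as follows. Section 2 fixes notation and recalls the results we use. Section 3 replaces directional convexity with a limiting argument on the Karush–Kuhn–Tucker (KKT) conditions. Section 4 contains the main constructions and the matching positive results. Section 5 examines the Slater condition, and Section 6 lists some remaining questions.

## 2. Preliminaries

Let $\mathcal S:Y\rightrightarrows X$ be a multifunction between metric spaces with $\mathcal S(\bar y)\neq\emptyset$. The modulus $\operatorname{Lipusc}\mathcal S(\bar y)$ is the infimum of all $\kappa\ge0$ such that

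$$d(x,\mathcal S(\bar y))\le\kappa\, d(y,\bar y)$$

for all $y$ in some neighbourhood of $\bar y$ and all $x\in\mathcal S(y)$. Restricting $x$ also to some neighbourhood of $\bar x\in\mathcal S(\bar y)$ defines $\operatorname{clm}\mathcal S(\bar y,\bar x)$. Thus $\operatorname{clm}\mathcal S(\bar y,\bar x)\le\operatorname{Lipusc}\mathcal S(\bar y)$. We put $\inf\emptyset:=+\infty$, $\sup\emptyset:=0$ and $\operatorname{cone}\emptyset:=\{0\}$. The mapping is *Hausdorff upper semicontinuous* at $\bar y$ if $\sup_{x\in\mathcal S(y)}d(x,\mathcal S(\bar y))\to0$ as $y\to\bar y$.

### 2.1. Support functions

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $\sigma_C(w):=\sup_{q\in C}w'q$. Then

$$d(x,C)=\max_{\|w\|_*\le1}\big(w'x-\sigma_C(w)\big). \tag{3}$$

We also use the following facts from [11, Sections 14, 18 and 23]. The closure of $\operatorname{dom}\sigma_C$ is the polar cone $(0^+C)^\circ$. The supremum defining $\sigma_C(w)$ is attained when $w$ lies in the relative interior of $\operatorname{dom}\sigma_C$. If $C$ contains no line, it has an extreme point.

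### 2.2. KKT subsets of indices

Write $T_b(x):=\{t\in T:a_t'x=b_t\}$ for the active indices at $x\in\mathcal F(b)$.

**Proposition 2.1 ([12]; see [3, Proposition 1]):** *Let $T$ be compact and let the system with RHS $b$ satisfy the Slater condition. Then $x\in\mathcal F(b)$ is optimal for $(c,b)$ if and only if $-c\in\operatorname{cone}\{a_t,\ t\in T_b(x)\}$.*

From here to the end of Section 3, $\bar\pi$ is admissible. Put

$$K:=\mathcal F^{op}(\bar\pi),\qquad s_t(x):=\bar b_t-a_t'x .$$

A translation of $x$ preserves admissibility and all moduli, so we assume $0\in K$. Then $\bar b\ge0$, and $\bar c'q=0$ for $q\in K$. By (A1), each function $t\mapsto s_t(x)$ has compact sublevel sets. In particular, $\rho:=\min_ts_t(\hat x)>0$.

Proposition 2.1 remains valid in this setting whenever $\|b-\bar b\|_\infty<\rho$. Indeed, the set $\{t:b_t-a_t'x\le1\}$ is compact, and all other constraints hold on a fixed neighbourhood of $x$. By convexity, deleting them does not affect the optimality of $x$.

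As in [1], let $\mathcal M_{\bar\pi}$ be the family of inclusion-minimal sets $D\subset T_{\bar b}(0)$ with $-\bar c\in\operatorname{cone}\{a_t,\ t\in D\}$. It is nonempty and its members are finite. Each $D\in\mathcal M_{\bar\pi}$ has multipliers $\bar\lambda_t>0$ such that

$$\bar c'x=\sum_{t\in D}\bar\lambda_ts_t(x)\quad\text{for all }x\in\mathbb R^n. \tag{4}$$

Hence the indices in $D$ are active on all of $K$, and $K$ is the zero set of the finite convex function

$$g_D(x):=\sup\{0;\ -s_t(x),\ t\in T;\ s_t(x),\ t\in D\},$$

which comes from [3, Section 3]. Define

$$\bar\kappa:=\sup_{D\in\mathcal M_{\bar\pi}}\ \sup_{x\notin K}\frac{d(x,K)}{g_D(x)}\in[0,+\infty]. \tag{5}$$

Finally, suppose that $\delta\ge0$ and $s_t(x)\ge-\delta$ for all $t$, and put

$$b[x,\delta]_t:=\max\{a_t'x,\ \bar b_t-\delta\},\quad t\in T. \tag{6}$$

This RHS is continuous and lies within $\delta$ of $\bar b$. It makes $x$ feasible, and it makes every $t$ with $s_t(x)\le\delta$ active at $x$.

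## 3. Limits of KKT conditions and RHS perturbations

This section identifies the last three quantities in (2) with $\bar\kappa$, and isolates what is needed for the first to be larger. The first lemma adapts ideas from [3, Theorem 6] and [5, Lemma 2]. The difference is that we contract towards an extreme point instead of a projection.

**Lemma 3.1:** *We have $\bar\kappa\le\sup_{q\in\mathcal E^{op}(\bar\pi)}\operatorname{clm}\mathcal F^{op}_{\bar c}(\bar b,q)$.*

**Proof:** Fix $D\in\mathcal M_{\bar\pi}$ and $x\notin K$. Let $p$ be a projection of $x$ on $K$, and let $w$ attain the maximum in (3) for $C=K$. Then $w'p=\sigma_K(w)$ and $w'(x-p)=d(x,K)$.

Put $L:=\operatorname{span}\{a_t,\ t\in T\}$. Since $\bar c\in L$, we have $K+L^\perp=K$, and so $w\in L$. Thus $\{q\in K\cap L:w'q=w'p\}$ is a nonempty closed face of $K\cap L$. It contains no line, so it contains a point $q\in\mathcal E^{op}(\bar\pi)$.

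For $0<\theta\le1$ put $x_\theta:=q+\theta(x-q)$ and $\delta_\theta:=\theta g_D(x)$. Convexity gives $g_D(x_\theta)\le\delta_\theta$, so $x_\theta\in\mathcal F^{op}_{\bar c}(b[x_\theta,\delta_\theta])$. Moreover,

$$d(x_\theta,K)\ge w'x_\theta-\sigma_K(w)=\theta\, d(x,K).$$

Letting $\theta\downarrow0$ yields $\operatorname{clm}\mathcal F^{op}_{\bar c}(\bar b,q)\ge d(x,K)/g_D(x)$. ■

In the next three lemmas we assume $\bar\kappa<\infty$ and consider sequences $\pi^r=(c^r,b^r)\to\bar\pi$ and $x^r\in\mathcal F^{op}(\pi^r)$. We let $p^r$ be a projection of $x^r$ on $K$ and write

$$u^r:=x^r-p^r,\qquad \delta_r:=\|b^r-\bar b\|_\infty .$$

Such a sequence is called *excessive* if there is $\kappa>\bar\kappa$ with $\|u^r\|>\kappa\delta_r$ for all $r$. Subsequences of an excessive sequence are excessive. If $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)>\bar\kappa$, then an excessive sequence exists.

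By the KKT conditions and Carathéodory's theorem, after passing to a subsequence we may write, with a fixed $k\le n$,

$$-c^r=\sum_{i=1}^k\lambda_i^ra_{t_i^r},\qquad\lambda_i^r\ge0,\quad t_i^r\in T_{b^r}(x^r). \tag{7}$$

**Lemma 3.2:** *Suppose there is $D\in\mathcal M_{\bar\pi}$ such that, for each $t\in D$, some indices $t_r\in T_{b^r}(x^r)$ satisfy $a_{t_r}\to a_t$. Then the sequence is not excessive.*

**Proof:** For $t\in D$ we have $s_t(p^r)=0$, $s_{t_r}(p^r)\ge0$ and $s_{t_r}(x^r)\le\delta_r$. Therefore

$$s_t(x^r)=-a_t'u^r=s_{t_r}(x^r)-s_{t_r}(p^r)+(a_{t_r}-a_t)'u^r\le\delta_r+\|a_{t_r}-a_t\|_*\|u^r\|.$$

Since also $-s_t(x^r)\le\delta_r$ for all $t\in T$, we get $g_D(x^r)\le\delta_r+\eta_r\|u^r\|$ with $\eta_r\to0$. By (5), $(1-\bar\kappa\eta_r)\|u^r\|\le\bar\kappa\delta_r$. For large $r$ this is incompatible with $\|u^r\|>\kappa\delta_r$ if $\kappa>\bar\kappa$. ■

**Lemma 3.3:** *There are $\gamma_1,\gamma_2>0$ such that $(c^r)'u^r\ge\gamma_1\|u^r\|-\gamma_2\delta_r$ for all large $r$.*

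**Proof:** Fix $D\in\mathcal M_{\bar\pi}$, and put $\Lambda:=\sum_{t\in D}\bar\lambda_t$ and $m:=\min\{1;\ \bar\lambda_t,\ t\in D\}$. By (4), the nonnegative numbers $\bar\lambda_t(s_t(x^r)+\delta_r)$, $t\in D$, add up to $\bar c'u^r+\Lambda\delta_r$. Consequently,

$$\frac{m}{\bar\kappa+1}\|u^r\|\le m\,g_D(x^r)\le\bar c'u^r+(\Lambda+1)\delta_r .$$

Take $\gamma_1:=m/(2\bar\kappa+2)$ and $\gamma_2:=\Lambda+1$. The claim holds as soon as $\|c^r-\bar c\|_*\le\gamma_1$. ■

**Lemma 3.4:** *Every excessive sequence satisfies $\limsup_r\,(c^r)'p^r<0$.*

**Proof:** Otherwise we may assume that $\liminf_r(c^r)'p^r\ge0$ and that (7) holds. Lemma 3.3 gives $\liminf_r(c^r)'x^r\ge0$. By (7), for every $x\in\mathbb R^n$,

$$\sum_{i}\lambda_i^r\big(b^r_{t_i^r}-a_{t_i^r}'x\big)=(c^r)'(x-x^r).$$

Taking $x=\hat x$ shows that $(\rho-\delta_r)\sum_i\lambda_i^r$ is bounded above, so we may assume $\lambda_i^r\to\lambda_i$. Taking $x=0$ then gives $\limsup_r\sum_i\lambda_i^r\bar b_{t_i^r}\le0$. As $\bar b\ge0$, it follows that $\bar b_{t_i^r}\to0$ whenever $\lambda_i>0$.

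By (A1), for those $i$ we may assume $t_i^r\to t_i\in T_{\bar b}(0)$. Since the $a_t$ are bounded, (7) yields $-\bar c=\sum_{\lambda_i>0}\lambda_ia_{t_i}$. So $\{t_i:\lambda_i>0\}$ contains a member of $\mathcal M_{\bar\pi}$, which contradicts Lemma 3.2. ■

**Theorem 3.1:** *If $\bar\pi$ is admissible, then*

$$\operatorname{Lipusc}\mathcal F^{op}_{\bar c}(\bar b)=\sup_{q\in K}\operatorname{clm}\mathcal F^{op}(\bar\pi,q)=\sup_{q\in\mathcal E^{op}(\bar\pi)}\operatorname{clm}\mathcal F^{op}(\bar\pi,q)=\bar\kappa .$$

**Proof:** By Lemma 3.1, each of the first three quantities is at least $\bar\kappa$, so we may assume $\bar\kappa<\infty$. If one of them exceeded $\bar\kappa$, there would be an excessive sequence with either $c^r=\bar c$ for all $r$ or $x^r\to q\in K$. In both cases $(c^r)'p^r\to0$, contradicting Lemma 3.4. ■

## 4. Lipschitz upper semicontinuity under canonical perturbations

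For admissible problems only equality (a) remains in question. It is trivial if $\bar\kappa=\infty$, and otherwise it holds whenever there is no excessive sequence.

### 4.1. The optimal sets for which the formula holds

**Theorem 4.1:** *Let $K\subset\mathbb R^n$ be nonempty, closed and convex.*

*(i) If $K$ is hyperbolic or has interior points, then (2) holds for every admissible problem with optimal set $K$.*

*(ii) Otherwise, let $0<\kappa<\infty$ and $\kappa\le\beta\le\infty$. There is an admissible problem with optimal set $K$ such that*

$$\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)=\beta,$$

*while the other three quantities in (2) equal $\kappa$. For $\beta=\infty$, it can be chosen so that $\mathcal F^{op}$ is not Hausdorff upper semicontinuous at $\bar\pi$.*

**Proof:** We may assume $0\in K$.

(i) Let $\bar\kappa<\infty$. If $K$ has interior points, then $\bar c=0$, and Lemma 3.2 applies to every sequence with $D=\emptyset$.

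If $K$ is hyperbolic, write $p^r=q^r+v^r$ with $\{q^r\}$ bounded and $v^r\in0^+K$. Then $a_t'v^r\le0$ for all $t$, and $\bar c'v^r=\bar c'q^r=0$. Since $\pi^r$ is solvable, $(c^r)'v^r\ge0$. Hence $(c^r)'p^r\ge(c^r-\bar c)'q^r\to0$, and by Lemma 3.4 no sequence is excessive.

(ii) We first treat $\kappa=3$. Since $K$ has empty interior, there is $\bar c$ with $\|\bar c\|_*=1$ and $K\subset H:=\{x:\bar c'x=0\}$. Fix $e$ with $\|e\|=\bar c'e=1$, and write $\sigma:=\sigma_K$.

*Step 1: small functionals with large support values.* Suppose that $\sigma(w)\le B$ for all $w\in\operatorname{dom}\sigma$ with $\|w\|_*\le1$. By Section 2.1, every $q\in K$ then satisfies

$$d(q,0^+K)=\max\{w'q:\ w\in(0^+K)^\circ,\ \|w\|_*\le1\}\le B,$$

so $K$ is hyperbolic, contrary to assumption.

By homogeneity, for each $r\in\mathbb N$ there is therefore $w\in\operatorname{dom}\sigma$ with $\|w\|_*<r^{-2}/2$ and $\sigma(w)>r^3$. As $\sigma$ is lower semicontinuous, we may take $w$ in the relative interior of $\operatorname{dom}\sigma$. The functional $w_r:=w-(w'e)\bar c$ agrees with $w$ on $K$. Thus, for some $q^r\in K$,

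$$\|w_r\|_*\le r^{-2},\qquad w_r'e=0,\qquad\sigma(w_r)=w_r'q^r>r^3. \tag{8}$$

*Step 2: the problem.* If $\beta<\infty$, put $\alpha_r:=\alpha:=1/(\beta-1)$. If $\beta=\infty$, put $\alpha_r:=r^{-2}/2$. In both cases $0<\alpha_r\le1/2$. Let

$$T_0:=\{(w,\tau)\in\mathbb R^n\times\mathbb R:\ \|w\|_*\le1,\ \tau\ge\sigma(w)\},$$

and let $T$ be the disjoint union of $T_0$ and the discrete space $\mathbb N$. We minimize $\bar c'x$ subject to

$$(w-2\bar c)'x\le\tau,\quad(w,\tau)\in T_0;\qquad\quad\alpha_r(w_r-2\bar c)'x\le\alpha_r\sigma(w_r),\quad r\in\mathbb N. \tag{9}$$

Condition (A1) holds because $T_0$ is closed, $\sigma\ge0$ and $\alpha_r\sigma(w_r)\to\infty$. Moreover,

$$a_t'e\le-1\quad(t\in T_0),\qquad a_r'e=-2\alpha_r\quad(r\in\mathbb N), \tag{10}$$

so $e$ is a Slater point. By (3),

$$\sup_{t\in T_0}\,(-s_t(x))=d(x,K)-2\bar c'x. \tag{11}$$

Each constraint of the second group is $\alpha_r$ times one of the first. Hence the feasible set is $\{x:d(x,K)\le2\bar c'x\}$, and the optimal set is $K$.

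*Step 3: test points.* We claim that, for all $r\in\mathbb N$ and $h,\delta>0$, there is $x$ with

$$\bar c'x=h,\qquad d(x,K)=2h+\delta,\qquad s_r(x)\le2\alpha_rh,\qquad s_t(x)\ge-\delta\ \ (t\in T). \tag{12}$$

Let $v$ maximize $w_r'v$ over the unit sphere of $H$. By (8), $w_r'v>0$. For $\theta\ge0$ and $q\in K$,

$$(w_r'v)\,\|q^r+\theta v-q\|\ge w_r'(q^r+\theta v-q)\ge\theta\,w_r'v,$$

so $d(q^r+\theta v,K)\ge\theta$. The distance from $x:=q^r+he+\theta v$ to $K$ is thus at most $h$ for $\theta=0$, and tends to infinity with $\theta$. Choose $\theta$ so that it equals $2h+\delta$. Then $s_r(x)=\alpha_r(2h-\theta w_r'v)\le2\alpha_rh$. The last condition in (12) follows from (11) and the fact that all the scaling factors are at most $1$.

*Step 4: $\bar\kappa=3$.* Every $D\in\mathcal M_{\bar\pi}$ lies in $T_0$, because the other constraints are inactive at $0$. Evaluating (4) at $e$ and using (10) gives $\sum_{t\in D}\bar\lambda_t\le1$. So $\bar c'x\le g_D(x)$, and (11) yields $d(x,K)\le3g_D(x)$.

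For the reverse inequality take $D=\{(\bar c,0)\}$, whose constraint is $-\bar c'x\le0$. A point satisfying (12) with $h=\delta=1$ has $g_D(x)=1$ and $d(x,K)=3$. By Theorem 3.1, the last three quantities in (2) equal $3$.

*Step 5: the lower bound.* Let $x^r$ satisfy (12) with $\delta=1/r$ and $h=1/(2r\alpha_r)$, so that $s_r(x^r)\le1/r$. Put

$$b^r:=b[x^r,1/r],\qquad c^r:=\bar c-\frac{w_r}{2}=-\frac{a_r}{2\alpha_r}.$$

The index $r$ is active at $x^r\in\mathcal F(b^r)$, so $x^r\in\mathcal F^{op}(\pi^r)$. Furthermore,

$$\|\pi^r-\bar\pi\|\le\frac1r,\qquad d(x^r,K)=\frac1r\Big(1+\frac1{\alpha_r}\Big).$$

Hence $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)\ge\beta$. If $\beta=\infty$, then $d(x^r,K)\ge2r$, so Hausdorff upper semicontinuity fails.

*Step 6: the upper bound for $\beta<\infty$.* Let $x\in\mathcal F^{op}(c,b)$, with $\delta:=\|b-\bar b\|_\infty<\rho$ and $\varepsilon:=\|c-\bar c\|_*<1/2$. Let $p$ be a projection of $x$ on $K$ and put $u:=x-p$. Take KKT multipliers $\lambda_t$ at $x$, with sum $\Lambda$. By (10), $2\alpha\Lambda\le c'e\le1+\varepsilon$. Also,

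$$c'u=\sum_t\lambda_t\big(s_t(x)-s_t(p)\big)\le\Lambda\delta .$$

Now (11) gives $\|u\|\le2\bar c'u+\delta\le2\Lambda\delta+2\varepsilon\|u\|+\delta$, whence

$$d(x,K)\le\frac{1+(1+\varepsilon)/\alpha}{1-2\varepsilon}\,\delta .$$

The coefficient tends to $\beta$ as $\varepsilon\to0$.

*Step 7: general $\kappa$.* Carry out the construction with $3\beta/\kappa$ in place of $\beta$, and multiply all constraints by $3/\kappa$. This multiplies $\bar\kappa$ and the bound of Step 6 by $\kappa/3$. It does the same to the lower bound of Step 5, since there $\|c^r-\bar c\|_*=o(1/r)$. ■

**Corollary 4.1:** *Formula (2) holds for every admissible problem with $T$ compact, and for every admissible problem with $n\le2$. For each $n\ge3$, equality (a) fails for some admissible problem.*

**Proof:** Let $T$ be compact. We may assume $\bar\kappa<\infty$, and we show that $K$ is then hyperbolic. Put $B:=\max_t\bar b_t$, and fix $D\in\mathcal M_{\bar\pi}$ and $q\in K$. For $\mu\ge1$ we have $-s_t(\mu q)\le\mu B$ on $T$ and $s_t(\mu q)=0$ on $D$. By (5), some $q_\mu\in K$ satisfies $\|q-q_\mu/\mu\|\le\bar\kappa B$. Any cluster point of $q_\mu/\mu$ as $\mu\to\infty$ belongs to $0^+K$. Thus $d(q,0^+K)\le\bar\kappa B$.

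If $n\le2$, then $K$ either has interior points or has dimension at most one, and in the latter case it is hyperbolic. For $n\ge3$, apply Theorem 4.1(ii) to a planar parabolic region. ■

### 4.2. Unit coefficient vectors

System (9) uses rescaled copies of its own constraints, so one might expect normalization to restore (a). It does so in exactly one more dimension.

**Theorem 4.2:** *(i) If $\bar\pi$ is admissible, $\|a_t\|_*=1$ for all $t$, and $n\le3$, then (2) holds.*

*(ii) In Euclidean $\mathbb R^n$, $n\ge4$, there is an admissible problem with unit vectors $a_t$ and a countable discrete index set such that:*

- *the last three quantities in (2) equal $2$;*
- *$\mathcal F^{op}(c,\bar b)\subset\mathcal F^{op}(\bar\pi)$ whenever $\|c-\bar c\|<1/\sqrt2$;*
- *for each $r\in\mathbb N$ there are $\pi^r$ and $x^r\in\mathcal F^{op}(\pi^r)$ with $\|\pi^r-\bar\pi\|\le1/r$ and $d(x^r,\mathcal F^{op}(\bar\pi))=r$.*

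*In particular, $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)=\infty$.*

**Proof:** (i) Suppose that $\bar\kappa<\infty$ and that an excessive sequence exists. By Lemma 3.2, $\bar c\ne0$. By the proof of Theorem 4.1(i), $K$ is not hyperbolic. Hence $n=3$, and $K$ spans the plane $H:=\{x:\bar c'x=0\}$.

Put $\bar a:=-\bar c/\|\bar c\|_*$. A constraint active on all of $K$ has coefficient vector $\pm\bar a$. By minimality, each $D\in\mathcal M_{\bar\pi}$ therefore consists of one index, with coefficient vector $\bar a$.

In (7) we have $\Lambda_r:=\sum_i\lambda_i^r\ge\|c^r\|_*$. Passing to a subsequence, we may assume that $1/\Lambda_r$ converges, $\lambda_i^r/\Lambda_r\to\mu_i$ and $a_{t_i^r}\to\bar a_i$. Then

$$\sum_i\mu_i\bar a_i=\theta\bar a,\qquad\theta\ge0,\qquad\sum_i\mu_i=1. \tag{13}$$

It suffices to find a basis $v^1,v^2$ of $H$ with $\bar a_i'v^j\le0$ for all $i,j$. Indeed, (13) then forces each $\bar a_i$ with $\mu_i>0$ to vanish on $H$, and so to equal $\pm\bar a$. Since $\theta\ge0$, one of them equals $\bar a$, contradicting Lemma 3.2.

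Every $v\in0^+K$ satisfies $\bar a_i'v\le0$, so we are done if $0^+K$ spans $H$. If $0^+K$ were $\{0\}$ or a line, $K$ would be bounded or a strip, hence hyperbolic. The remaining case is $0^+K=\mathbb R_+v^1$ with $\|v^1\|=1$.

Complete $v^1$ to a basis $v^1,v$ of $H$, and write $p^r=\eta_rv^1+\xi_rv$. Lemma 3.4 shows that $\|p^r\|\to\infty$. Thus $p^r/\|p^r\|\to v^1$, and $\eta_r>0$ for large $r$. As $(c^r)'v^1\ge0$ and $(c^r)'v\to0$,

$$(c^r)'p^r\ge-o(1)\,|\xi_r| .$$

By Lemma 3.4 again, $|\xi_r|\to\infty$. Passing to a subsequence and changing the sign of $v$ if needed, assume $\xi_r\to+\infty$. Since $\hat x\in\mathcal F(b^r)$ for large $r$,

$$(c^r)'u^r\le(c^r)'\hat x-(c^r)'p^r\le o(\xi_r),$$

and Lemma 3.3 gives $\|u^r\|=o(\xi_r)$. Finally, $\eta_rv^1\in K$, so for $t=t_i^r$,

$$-\xi_r\,a_t'v=s_t(p^r)-s_t(\eta_rv^1)\le s_t(p^r)\le\delta_r+\|u^r\|.$$

Dividing by $\xi_r$ and taking limits shows that $v^2:=-v$ has the required property.

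(ii) It is enough to treat $n=4$, since free variables can be added. Write $x=(y,h,z)\in\mathbb R^2\times\mathbb R\times\mathbb R$. For $j\in\mathbb Z$ let

$$\ell_j(y):=\frac{y_2-(2j+1)y_1+j(j+1)}{\sqrt{1+(2j+1)^2}},$$

an affine function with unit gradient. The set $P:=\{y:\ell_j(y)\ge0,\ j\in\mathbb Z\}$ is the region above the polygonal line through the points $(j,j^2)$. Consider the problem

$$\begin{aligned}\text{minimize }\ &h\\ \text{subject to }\ &\ell_j(y)\ge0,&&j\in\mathbb Z,\\ &\pm z\le h,\\ &\pm z\le r^{-2}\big(h+r^{-1}\ell_{r^4}(y)\big),&&r\in\mathbb N,\end{aligned} \tag{14}$$

where each constraint is put in the form (1) and divided by the norm of its coefficient vector. In the last group these norms lie in $[1,\sqrt3]$.

Since $\ell_j(0)\sim|j|/2$, we have $r^{-3}\ell_{r^4}(0)\sim r/2$. The right-hand sides therefore tend to infinity, and (A1) holds. The point $((0,1),1,0)$ is a Slater point, and $K=P\times\{0\}\times\{0\}$.

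*The value of $\bar\kappa$.* Only the two constraints $\pm z\le h$ are active on all of $K$, and they form the only $D\in\mathcal M_{\bar\pi}$. Let $g_D(x)=\delta$. Then $|h\pm z|\le\sqrt2\,\delta$, so $h^2+z^2\le2\delta^2$.

Consecutive edges of $P$ have outer normals $(2j-1,-1)$ and $(2j+1,-1)$, whose inner product is $4j^2\ge0$. So, if $y\notin P$ has projection $\tilde y$ on $P$, then $y-\tilde y$ makes an angle of at most $\pi/4$ with the outer normal of some edge through $\tilde y$. It follows that $d(y,P)\le\sqrt2\,\delta$, and hence $d(x,K)\le2\delta$. Equality holds at $x=\sqrt2\,((0,-1),1,0)$, where $\delta=1$. Thus $\bar\kappa=2$, and Theorem 3.1 gives the first assertion.

*Perturbing only $c$.* Let $x\in\mathcal F(\bar b)\setminus K$. Then $h>0$, $|z|\le h$ and $p:=(y,0,0)\in K$. If $\|c-\bar c\|<1/\sqrt2$, then $c'(x-p)\ge h(1-\sqrt2\,\|c-\bar c\|)>0$. So $x$ is not optimal for $(c,\bar b)$.

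*Perturbing both.* The point $x^r:=((r^4,r^8),r,0)$ is feasible for (14) and lies at distance $r$ from $K$. Obtain $b^r$ by lowering the RHS of the two constraints with index $r$ in the last group until they are active at $x^r$. Since $\ell_{r^4}$ vanishes at $(r^4,r^8)$, we have $\|b^r-\bar b\|_\infty\le1/r$. Adding these two constraints gives

$$h+r^{-1}\ell_{r^4}(y)\ge r\quad\text{on }\mathcal F(b^r),$$

with equality at $x^r$. Let $c^r$ be the gradient of the left-hand side. Then $\|c^r-\bar c\|=1/r$ and $x^r\in\mathcal F^{op}(c^r,b^r)$. ■

**Remark 4.1:** On any bounded set, and for all $b$ with $\|b-\bar b\|_\infty\le1$, only finitely many constraints of (14) can be active or violated. On that set, the argmin mapping of (14) coincides with that of an ordinary linear program, to which [1] applies. The failure of (a) thus cannot be detected in any bounded region.

## 5. The role of the Slater condition

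We now take $T$ compact and drop (A2). Equalities (b) and (c) can then fail by an infinite amount.

**Theorem 5.1:** *In $\mathbb R^5$ with the maximum norm there are two solvable problems of the form (1), with compact index sets and no Slater point, having the following properties respectively.*

*(I) The optimal set is compact, and $\operatorname{clm}\mathcal F^{op}(\bar\pi,q)\le16$ at each of its extreme points $q$. However, $\operatorname{clm}\mathcal F^{op}_{\bar c}(\bar b,q)=\infty$ at some optimal solution $q$. Thus (c) fails.*

*(II) We have $\operatorname{clm}\mathcal F^{op}(\bar\pi,q)\le16$ at every optimal solution $q$, but $\operatorname{Lipusc}\mathcal F^{op}_{\bar c}(\bar b)=\infty$. Thus (b) fails.*

**Proof:** Write $x=(y,h,z)\in\mathbb R^3\times\mathbb R\times\mathbb R$. Both problems minimize $h$. With $\omega$ ranging over $[-1,1]$, the *$y$-constraints* are

$$y_1\le1,\qquad-y_1+2\omega y_2\le\omega^2, \tag{15}$$

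together with, in the respective cases,

$$\text{(I)}\quad\pm y_3\le1,\quad-y_1+2\omega y_2\pm\omega^2y_3\le\omega^2;\qquad\qquad\text{(II)}\quad-y_1-\omega^2y_3\le-2\omega .$$

Their solution set $Y$ lies in $[0,1]\times[-1,1]\times\mathbb R$, and it is compact in case (I). Let $S:=\{0\}\cup\{1/r:r=2,3,\dots\}$. The remaining constraints are

$$-h\le0,\qquad h-y_1\le0,\qquad-z\le0,\qquad z+\tau^3(y_1-2\tau y_2-h)\le3\tau^3\quad(\tau\in S). \tag{16}$$

We call the last ones *cuts*. The index set is a finite disjoint union of compact sets. The cut with $\tau=0$ reads $z\le0$, so there is no Slater point. Since $y_1-2\tau y_2\le2$ on $Y$, the optimal set is $K=Y\times\{0\}\times\{0\}$, and every cut with $\tau>0$ is inactive on $K$.

*Step 1: instability.* For $\tau\in S\setminus\{0\}$ put $y^\tau:=(\tau^2,\tau,0)$ in case (I), and $y^\tau:=(\tau^2,\tau,\tau^{-2})$ in case (II). Then $y^\tau\in Y$ and $x^\tau:=(y^\tau,\tau^2,0)\in\mathcal F(\bar b)$.

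Obtain $b^\tau$ by replacing the RHS of the cut $\tau$ with $-2\tau^5$, which makes that cut active at $x^\tau$. The function $b^\tau$ is continuous because $\tau$ is isolated in $S$, and $\|b^\tau-\bar b\|_\infty\le4\tau^3$. Every point of $\mathcal F(b^\tau)$ has $z\ge0$, and hence, by (15),

$$h\ge y_1-2\tau y_2+2\tau^2\ge\tau^2 .$$

So $x^\tau\in\mathcal F^{op}_{\bar c}(b^\tau)$, while $d(x^\tau,K)=\tau^2$. Letting $\tau\to0$ gives $\operatorname{Lipusc}\mathcal F^{op}_{\bar c}(\bar b)=\infty$ in both cases. In case (I), $x^\tau\to0\in K$, so also $\operatorname{clm}\mathcal F^{op}_{\bar c}(\bar b,0)=\infty$.

*Step 2: a distance estimate.* Let $x\in\mathcal F^{op}(\pi)$ with $\Delta:=\|\pi-\bar\pi\|\le1/2$. Then $|y_1-1/2|\le1$ and $|y_2|\le3/2$. Moreover, $|y_3|\le3/2$ in case (I), and $y_3\ge0$ in case (II).

Put $\hat y:=(1/2,0,0)$ in case (I), and $\hat y:=(1/2,0,y_3+4)$ in case (II). All nominal $y$-constraints have slack at least $1/4$ at $\hat y$, and $\|y-\hat y\|_\infty\le4$. Therefore $(y+4\Delta\hat y)/(1+4\Delta)\in Y$, and $d(y,Y)\le16\Delta$. Since $|z|\le\Delta$ and $h\ge-\Delta$,

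$$d(x,K)\le\max\{16\Delta,\ h\}. \tag{17}$$

*Step 3: points $q=(\bar y,0,0)\in K$ with $\bar y_1>0$.* Let $m:=\bar y_1/4$. Put $\tilde y:=(m,0,0)$ in case (I), and $\tilde y:=(m,0,2/m)$ in case (II). All nominal $y$-constraints have slack at least $m/2$ at $\tilde y$.

Let $x\in\mathcal F^{op}(\pi)$ with $(\pi,x)$ sufficiently close to $(\bar\pi,q)$. Then $\Delta\le m/2$, $y_1\ge3m$ and $|y_2|\le2$. In addition, the perturbed constraint on $h-y_1$ and the finitely many cuts with $\tau>m/4$ are inactive at $x$.

Suppose that $h>\Delta$, so that the lower bound on $h$ is inactive too, and consider $v:=(\tilde y-y,-m,0)$. By convexity, the perturbed $y$-constraints hold on the segment from $y$ to $\tilde y$. For $\tau\le m/4$, the left-hand side of the cut changes along $v$ at the rate

$$\tau^3(2m-y_1+2\tau y_2)\le0 .$$

So $v$ is a feasible direction at $x$. But $c'v\le-m+\Delta\|v\|_\infty<0$ for $(\pi,x)$ close to $(\bar\pi,q)$, contradicting optimality. Hence $h\le\Delta$, and (17) gives $\operatorname{clm}\mathcal F^{op}(\bar\pi,q)\le16$.

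In case (II), a point of $Y$ with $y_1=0$ would satisfy $\omega y_3\ge2$ for all $\omega\in\,]0,1]$, which is impossible. This proves (II).

*Step 4: the remaining extreme points in case (I).* The points of $Y$ with $y_1=0$ form the segment $\{0\}\times\{0\}\times[-1,1]$. It thus remains to consider $\bar y=(0,0,\pm1)$. For $(\pi,x)$ near $(\bar\pi,q)$ we have $|y_3|\ge3/4$, $|y_2|\le1/4$, $y_1\le1$ and $\Delta\le1/2$.

Suppose that $x\in\mathcal F^{op}(\pi)$ has $h>6\Delta$. Then $y_1>5\Delta$ by (16). The constraint in (I) with $\omega=4y_2$ and the sign of $y_3$ gives $4y_2^2\le y_1+\Delta$. At $\tilde y:=(y_1/2,y_2,0)$, each nominal constraint involving $\omega$ therefore has slack at least

$$\frac{y_1}{2}-y_2^2\ge\frac{y_1-\Delta}{4}\ge\Delta,$$

and the other $y$-constraints have slack at least $1/2$.

The direction $v:=(\tilde y-y,-y_1/2,0)$ leaves $h-y_1$, $y_2$ and $z$ unchanged, and the lower bound on $h$ is inactive. So $v$ is a feasible direction at $x$. As $\|v\|_\infty\le2$, we have $c'v\le-y_1/2+2\Delta<0$, a contradiction. Hence $h\le6\Delta$, and (17) completes the proof. ■

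## 6. Conclusions and perspectives

For a compact index set, the Slater condition is enough to carry all of (2) from finite to semi-infinite programs, although local directional convexity is lost. Without that condition, (b) and (c) can fail. If it is kept and compactness is relaxed to (A1), only (a) can fail, and Theorem 4.1 describes exactly the optimal sets for which this is possible. For those sets, no finite upper bound on $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)$ can be given in terms of the optimal set and the supremum of the calmness moduli alone.

Three questions remain open. We have no point-based formula for $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)$ when (a) fails; by Remark 4.1, such a formula must involve the behaviour of the constraints at infinity. For unit coefficient vectors, Theorem 4.2 gives the first dimension in which (a) can fail, but it does not describe all optimal sets for which this happens. Finally, we do not know whether five variables are necessary in Theorem 5.1.
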